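\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ddim}{\operatorname{ddim}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp risk bounds for Lipschitz binary regression with KL loss,\\
in every metric space and at every truncation level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization (ERM) with logarithmic loss over the
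$L$-Lipschitz functions from a metric space to $[\theta,1-\theta]$. We determine
its worst-case excess risk up to universal constants, for every separable bounded
metric space and every truncation level $\theta$, in expectation and with high
probability. The upper bound is agnostic and the lower bound is realizable.
In doubling dimension $d$, with $\eps_d=(L^d/n)^{1/(d+1)}$, the leading term
$\eps_d/\theta$ in the generalization bound of Avital, Efremenko, Kontorovich,
Tolpin and Waggoner becomes $\eps_d\ln(e+\eps_d/\theta)$ for ERM. Hence suitably
truncated ERM is minimax optimal on the cube with no logarithmic loss, and it is
uniformly consistent there exactly when $\theta\to0$ and
$\ln(1/\theta)=o(n^{1/(d+1)})$. We also find the optimal leading term for bounds
that hold uniformly over the class, and give a proper learner that is minimax
optimal even in spaces where no truncated ERM is.
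\end{abstract}

\section{Introduction}

A natural way to estimate the probability of a binary outcome from a covariate in a
metric space is to maximize the likelihood under a Lipschitz constraint. This is a
convex program that needs only the distances between sample points. Since the
logarithmic loss is unbounded, the predictions are usually truncated, that is, kept
at distance $\theta$ from $0$ and $1$. Avital et al.~\cite{AEKTW} proved a
generalization bound for this method that is useful when $\theta$ decays as a small
power of the sample size $n$. They also showed that ERM can fail when $\theta$ is
exponentially small in $n$ or $\sqrt n$, and left open what happens in between. We
settle this question by finding the order of the risk for every $\theta$.

\paragraph{Problem setting.}
Let $(\X,\rho)$ be a separable metric space of diameter $1$, and let $L\ge1$ and
$n\ge4$. For $0\le\theta\le1/2$, let $\HH_\theta$ be the class of $L$-Lipschitz
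maps $\X\to[\theta,1-\theta]$. The sample $Z_i=(X_i,Y_i)$, $i\in[n]$, is drawn iid
from an arbitrary Borel distribution $\mu$ on $\X\times\{0,1\}$. The loss of $h$ at
$(x,y)$ is $-\ln p_h(x,y)$, where
\[
p_h(x,1)=h(x),\qquad p_h(x,0)=1-h(x).
\]
Its mean is the risk $R(h)$, and its sample average is the empirical risk $R_n(h)$.
A \emph{$\theta$-ERM} is any minimizer of $R_n$ over $\HH_\theta$. The
\emph{excess risk} of $h$ is $R(h)-R^*$, where $R^*=\inf_{\HH_0}R$ refers to the
untruncated class. We call $\mu$ \emph{realizable} if
$h^*(x)=\PP(Y=1\mid X=x)$ has a version in $\HH_0$.

The main risk bound of \cite{AEKTW} states that in doubling dimension $d\ge 1$, with
probability at least $1-\delta$, all $h\in\HH_\theta$ satisfy
\begin{equation}\label{eq:old}
R(h)-R_n(h)\le O\Big(\frac{\eps_d}{\theta}\Big)
+3\ln\frac1\theta\sqrt{\frac{\ln(2/\delta)}{2n}},
\qquad \eps_d:=\Big(\frac{L^d}{n}\Big)^{\frac1{d+1}}.
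\end{equation}
Truncation adds a bias of order $\theta$, so the best excess risk that
\eqref{eq:old} can give is of order $\sqrt{\eps_d}$.

\paragraph{Our contributions.}
In Section~\ref{sec:tech} we define two packing quantities $\eps$ and $\Pi$, which
depend on $\X$, $L$ and $n$. In doubling dimension $d$, both are at most $8\eps_d$.
Put
\begin{equation}\label{eq:rate}
\Gamma(\theta,\delta)=\eps\ln\Big(e+\frac\eps\theta\Big)+\Pi
+\frac{\ln(1/\theta)\ln(1/\delta)}{n}.
\end{equation}
We prove the following.
\begin{itemize}
\item An upper bound (Theorem~\ref{thm:main}, the main result). With probability
at least $1-\delta$, every $\theta$-ERM has excess risk $O(\theta+\Gamma)$ and
generalization gap $O(\Gamma+\sqrt{\ln(1/\delta)/n})$. The constants are universal,
and no assumption is made on $\mu$ or on the dimension.
\item A matching lower bound $\Omega(\theta+\Gamma)$ on the excess risk, valid in
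each individual space (Theorem~\ref{thm:lb}).
\item A bound that holds for all $h\in\HH_\theta$, implies \eqref{eq:old}, and has
the best possible leading term (Theorems~\ref{thm:unif} and~\ref{thm:unif-lb}). It
shows that the main result cannot be reached through uniform convergence of $R_n$
to $R$.
\item A proper learner with expected excess risk at most $10\eps$, and a lower
bound of $\eps/16$ for all learners (Theorems~\ref{thm:algo}
and~\ref{thm:minimax}). So the best truncated ERM is minimax optimal if and only if
$\Pi=O(\eps)$.
\end{itemize}

\section{Related Work}

The setting and the estimator are those of \cite{AEKTW}, which builds on Lipschitz
learning in metric spaces \cite{vLB,GKK}. That paper also gives an interior point
method for computing the estimator. Our results concern its statistical guarantee.

The exponent $1/(d+1)$ is already known to be minimax on the cube. Bilodeau, Foster
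and Roy \cite{BFR20} proved that the minimax regret of Lipschitz experts on
$[0,1]^d$ is $\Theta(n^{d/(d+1)})$, with a lower bound that uses realizable iid
data. Their upper bound is non-constructive. Wu et al.~\cite{WHGS} obtain such
bounds with a truncated Bayesian mixture over a cover of the class, and Jia,
Polyanskiy and Rakhlin \cite{JPR} treat general classes through square-root
entropy. Regret bounds convert to risk bounds for averaged predictors; see
\cite{vdH} for a high-probability conversion. In the realizable case, \cite{BFR23}
characterizes minimax KL risk up to logarithmic factors using an aggregation
estimator, and exhibits classes for which maximum likelihood is suboptimal. These
results do not determine the risk of ERM over $\HH_\theta$.

Classical analyses of maximum likelihood control the Hellinger distance, and lose a
logarithm in passing to KL divergence \cite{WS,vdG}. Work on binary regression with
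probabilities near $0$ and $1$ therefore often uses the Hellinger distance
\cite{YT} or a truncated KL divergence \cite{BSH}. From the classical literature we
borrow the comparison of an estimator with a mixture of itself and the target
\cite{vdG,Pat}.

Sharp high-probability KL bounds for add-constant estimators are known on finite
alphabets \cite{Mou}, and have been transferred to conditional distributions and
histograms by Louati \cite{Lou}. Section~\ref{sec:algo} is a Lipschitz-constrained
version of that reduction to joint estimation. Compton et al.~\cite{CLMQZ} find the
optimal realizable rates for mixtures of finitely many densities. In the agnostic
case they analyze a smoothed maximum likelihood estimator, with additional
logarithmic factors.

\section{Technical Background}\label{sec:tech}

The letters $c,C$ denote positive universal constants, and $c_d,C_d$ may depend on
$d$. The symbol $\asymp$ means equality up to universal factors. We write
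$\ln^+=\max\{\ln,0\}$, $s\wedge t=\min\{s,t\}$ and $\nu f=\int f\,d\nu$. The
empirical measure is $\mu_n$. The KL divergence between Bernoulli laws with means
$p$ and $q$ is $\kl(p,q)$.

\paragraph{Lipschitz functions.}
Let $\rho_L=1\wedge L\rho$. A $[0,1]$-valued function is $L$-Lipschitz for $\rho$
if and only if it is $1$-Lipschitz for the metric $\rho_L$. By McShane's theorem
\cite{McS} followed by clipping, an $L$-Lipschitz map from a subset of $\X$ to
$[\theta,1-\theta]$ extends to a member of $\HH_\theta$.

Clipping $h\in\HH_0$ to $[\theta,1-\theta]$ multiplies $p_h$ by at least
$1-\theta$. Therefore
\begin{equation}\label{eq:bias}
\inf_{\HH_\theta}R\le R^*+2\theta .
\end{equation}
For $\theta>0$ this infimum is attained, since every sequence in $\HH_\theta$ has a
pointwise convergent subsequence and the loss is bounded.

Each $\HH_\theta$ is convex and contains the constant $1/2$. Suppose that $g$
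minimizes $h\mapsto-\nu\ln p_h$ over $\HH_\theta$, where $\nu$ is a probability
measure on whose support $p_g$ is bounded away from $0$. Differentiating along the
segment from $g$ to $h$ gives
\begin{equation}\label{eq:foc}
\nu(p_h/p_g)\le1\qquad\text{for all }h\in\HH_\theta .
\end{equation}

\paragraph{Packing quantities.}
A set is \emph{$t$-separated} if its distinct points are at $\rho_L$-distance at
least $t$. Define
\[
K=\max\{k\le n:\ \X\text{ has a $(k/n)$-separated set of $k$ points}\},
\qquad \eps=K/n .
\]
There are two points at $\rho_L$-distance at least $1/2$, so $K\ge2$. Since
$2\eps\ge(K+1)/n$ and $\rho_L\le1$,
\begin{equation}\label{eq:pack}
\text{every $2\eps$-separated set has at most $K$ points.}
\end{equation}
For a finite $S\subseteq\X$ with $|S|\ge2$ and $x\in S$, let
$s_S(x)=\rho_L(x,S\setminus\{x\})$. Define
\[
\Pi=\frac1n\,\sup_S\sum_{x\in S}\ln^+\frac{s_S(x)}{2\eps}.
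\]
By \eqref{eq:pack}, each sum has at most $K$ nonzero terms, so
$0\le\Pi\le\eps\ln(1/\eps)$.

\paragraph{Doubling dimension.}
We have $\ddim(\X)\le d$ if each ball is covered by at most $2^d$ balls of half its
radius. In that case, for $r\le1$, a set with pairwise $\rho$-distances at least $r$
has at most $(4/r)^d$ points. The next lemma is proved in
Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:doubling}
If $\ddim(\X)\le d$ and $d\ge1$, then $\eps\le4\eps_d$ and $\Pi\le8\eps_d$. If
$\X=[0,1]^d$ with the sup norm and $n\ge L^d$, then also $\eps\ge\eps_d/2$.
\end{lemma}

Our uniform bounds are expressed through
\[
\xi=\frac{L}{\theta\,n^{1/d}},\qquad
\Phi_d(t)=\begin{cases}
\ln(et), & t\ge1,\\
t^{d/2}, & t<1,\ d<2,\\
t\ln(e/t), & t<1,\ d=2,\\
t, & t<1,\ d>2.
\end{cases}
\]

\paragraph{Cell counts.}
For $k\ge0$ and $v>0$, let
\begin{equation}\label{eq:D}
D(k,v)=k\ln\frac kv-k+v=\sup_{t>0}\,\{k\ln t-v(t-1)\}.
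\end{equation}
From $k\ln(k/v)\ge2k-2\sqrt{kv}$ we get $D\ge(\sqrt k-\sqrt v)^2$, and hence
\begin{equation}\label{eq:Dcons}
v\le2k+2D,\qquad |v-k|\le2\sqrt{vD}+D .
\end{equation}
For a Borel set $A\subseteq\X\times\{0,1\}$, put $k_A=n\mu_n(A)$, $v_A=n\mu(A)$ and
$D_A=D(k_A,v_A)$. Cells with $v_A=0$ are almost surely empty and will be ignored.
The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $\A$ be a fixed finite family of disjoint Borel sets, with fixed weights
$0\le w_A\le W$. With probability at least $1-\delta$,
\[
\sum_{A\in\A}w_AD_A\le4\sum_{A\in\A}w_A+4W\ln(1/\delta).
\]
\end{lemma}

\section{Regression Algorithm}\label{sec:algo}

To judge ERM we need to know what the best learner can achieve. The following
procedure solves a convex program of the same form as ERM, in at most $K$ variables.
Unlike ERM, it requires a net of the space.

\begin{enumerate}
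\item Take a maximal $2\eps$-separated set $N$. Let $\pi:\X\to N$ be the nearest
point map, with ties broken in a fixed order.
\item Replace each $(X_i,Y_i)$ by $(\pi(X_i),Y_i)$. Add one artificial example of
each label at every point of $N$.
\item Let $\tilde h\in\HH_0$ minimize the empirical risk of the enlarged sample.
Output $\check h=(\tilde h+2\eps)/(1+4\eps)$.
\end{enumerate}

\begin{theorem}\label{thm:algo}
The output $\check h$ belongs to $\HH_0$, and $\E R(\check h)-R^*\le10\eps$ for
every $\mu$.
\end{theorem}

\begin{proof}
The first statement follows from convexity. Let $\nu$ be the law of $(\pi(X),Y)$.
It lives on $m=2|N|\le2K$ points. The empirical measure of the enlarged sample is
Laplace's estimator $\tilde\nu(z)=(k_z+1)/(n+m)$, where $k_z$ is binomial with
parameters $n$ and $\nu(z)$.

Fix $g\in\HH_0$ and put $g'=(g+2\eps)/(1+4\eps)$. As $\rho_L(x,\pi(x))<2\eps$,
\[
p_{\check h}(x,y)\ge\frac{p_{\tilde h}(\pi(x),y)}{1+4\eps},\qquad
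p_{g'}(\pi(x),y)\ge\frac{p_g(x,y)}{1+4\eps}.
\]
So $R(\check h)-R(g)\le8\eps+\nu\ln u$, where $u=p_{g'}/p_{\tilde h}$. By
\eqref{eq:foc} we have $\tilde\nu u\le1$, and Jensen's inequality gives
\[
\nu\ln u\le\KL(\nu\|\tilde\nu)+\ln\tilde\nu u\le\KL(\nu\|\tilde\nu).
\]
We finish with the classical bound for Laplace's estimator. Since
$\E[1/(k_z+1)]\le1/((n+1)\nu(z))$, Jensen's inequality yields
$\E\KL(\nu\|\tilde\nu)\le\ln\frac{n+m}{n+1}\le2\eps$.
\end{proof}

\section{Lower bound}\label{sec:lb}

We prove three lower bounds: for truncated ERM, for arbitrary learners, and for
uniform convergence.

\subsection{The cost of each truncation level}

\begin{theorem}\label{thm:lb}
For every space $\X$, every $0<\theta\le1/2$ and every $e^{-n}\le\delta\le1/40$,
there is a finitely supported realizable $\mu$ with the following property. With
probability greater than $\delta$, every $\theta$-ERM $\hat h$ satisfies
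\[
R(\hat h)-R^*\ge c\,\big(\theta+\Gamma(\theta,\delta)\big).
\]
\end{theorem}

The one-point example of \cite{AEKTW} exploits a rare label that is missing from
the sample. We use this effect at many points and scales at once. The difficulty is
that the Lipschitz constraint lets a label seen at one point raise the prediction at
other points.

\begin{lemma}\label{lem:lb}
Let $m\ge1$, $x_0,\dots,x_m\in\X$ and $s_1,\dots,s_m\in[e^{11}\theta,1]$. Suppose
that $\sum_j1/s_j\le n$, and that $\rho_L(x_i,x_j)\ge s_j$ whenever $j\ge1$ and
$i\ne j$. Put $w_j=\ln(s_j/\theta)$ and $W=\sum_{j\ge1}w_j$. There is a realizable
$\mu$ on these points such that, with probability at least $1/39$, every
$\theta$-ERM has excess risk at least $W/(6400\,n)$.
\end{lemma}

We first describe the instance and prove two claims about it. Let $\alpha=1/80$. For
$j\ge1$, give $x_j$ mass $1/(ns_j)$ and set $h^*(x_j)=\alpha s_j$. Give the
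remaining mass to $x_0$ and set $h^*(x_0)=0$. The separation assumption makes this
distribution realizable.

Let $n_j$ be the number of examples at $x_j$, and let $k_j$ be the number of those
with label $1$. Call $j\ge1$ \emph{silent} if $k_j=0$ and $n_j\ge1/(2s_j)$. With
$0/0=0$, define
\[
G=\sum_{j\text{ silent}}w_j,\qquad
Q=\sum_{j\ge1}\Big(k_jw_j+\frac{k_j^2}{n_js_j}\Big).
\]

\begin{claim}\label{cl:det}
Every $\theta$-ERM $\hat h$ satisfies
$\sum_{j\ge1:\ \hat h(x_j)=\theta}w_j\ge G-2Q$.
\end{claim}

\begin{proof}
Write $q_j=\hat h(x_j)$ and $s_0=\theta$. The function $\phi(t)=t\ln(t/\theta)$ is
nonnegative and increasing on $[\theta,1]$. For $0\le j\le m$, set
\[
b_j=\begin{cases}
\phi(q_j)&\text{if }q_j>s_j,\\
\phi(s_j)&\text{if }\theta<q_j\le s_j\text{ and }k_j=0,\\
0&\text{otherwise.}
\end{cases}
\]
We check that the values $q_j-tb_j$ are feasible for small $t>0$. They stay in
$[\theta,1-\theta]$, because $b_j>0$ only when $q_j>\theta$. Suppose that a
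Lipschitz constraint is tight, say $q_i-q_j=\rho_L(x_i,x_j)$ with $i\ne j$. Then
$q_i>\max\{s_i,s_j,q_j\}$, so $b_i=\phi(q_i)\ge b_j$ and the constraint is
preserved. The perturbed values therefore extend to a member of $\HH_\theta$.

By optimality, the derivative of $nR_n$ at $t=0$ is nonnegative:
\[
\sum_{j=0}^mT_j\ge0,\qquad
T_j=b_j\Big(\frac{k_j}{q_j}-\frac{n_j-k_j}{1-q_j}\Big).
\]
If $k_j=0$, which includes $j=0$, then $T_j\le0$. If $j$ is silent and $q_j>\theta$,
then $T_j\le-\phi(s_j)n_j\le-w_j/2$. If $T_j>0$, then $k_j\ge1$ and
$s_j<q_j<k_j/n_j$, so
\[
T_j\le k_j\ln\frac{q_j}\theta=k_jw_j+k_j\ln\frac{q_j}{s_j}
\le k_jw_j+\frac{k_j^2}{n_js_j}.
\]
Hence the silent indices with $q_j>\theta$ have total weight at most $2Q$.
\end{proof}

\begin{claim}\label{cl:prob}
$\PP(G-2Q\ge W/40)\ge1/39$.
\end{claim}

\begin{proof}
The count $n_j$ is binomial with mean $v=1/s_j\ge1$. By the Paley--Zygmund
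inequality, $\PP(n_j\ge v/2)\ge\frac14\cdot\frac{v^2}{v^2+v}\ge\frac18$. Also
$\E k_j=\alpha$. So $j$ is silent with probability at least $1/8-\alpha\ge1/10$.

Conditioning on $n_j$ gives
$\E[k_j^2/n_j]\le\alpha s_j+(\alpha s_j)^2\,\E n_j\le2\alpha s_j$. Since
$w_j\ge2$, we get $\E Q\le2\alpha W$. Thus $\E(G-2Q)\ge W/20$. The claim follows
because $G-2Q\le W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
We have $\kl(p,q)\ge p\ln(p/q)-p$ and $w_j\ge11$. So a point $x_j$, $j\ge1$, with
$\hat h(x_j)=\theta$ contributes
\[
\frac{\kl(\alpha s_j,\theta)}{ns_j}\ge\frac\alpha n(w_j-\ln80-1)
\ge\frac{w_j}{160\,n}
\]
to the excess risk. All other contributions are nonnegative. Now apply
Claims~\ref{cl:det} and~\ref{cl:prob}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to give an instance for each of the four terms of $\theta+\Gamma$, and
then use the instance of the largest term.

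\emph{(i) The term $\theta$.} If $Y\equiv0$, then every $h\in\HH_\theta$ has excess
risk at least $-\ln(1-\theta)\ge\theta$.

\emph{(ii) The term $\eps\ln(e+\eps/\theta)$.} If $\eps<e^{11}\theta$, this term is
$O(\theta)$ and (i) applies. Otherwise apply Lemma~\ref{lem:lb} to an
$\eps$-separated set of $K$ points, with $s_j=\eps$ and $m=K-1\ge K/2$.

\emph{(iii) The term $\Pi$.} By (i) we may assume $\Pi>8e^{11}\theta$. Choose $S$
whose sum in the definition of $\Pi$ is at least $n\Pi/2$. Let $x_0\in S$ minimize
$s_S$, and let $S'=\{x\in S\setminus\{x_0\}:s_S(x)>2\eps\}$. By \eqref{eq:pack},
$|S'|\le K$, and so $\sum_{x\in S'}1/s_S(x)\le n$. Removing $x_0$ loses at most half
of the sum. Therefore
\[
\frac{n\Pi}4\le\sum_{x\in S'}\ln\frac{s_S(x)}{2\eps}
\le\sum_{x\in S'}\ln^+\frac{s_S(x)}{e^{11}\theta}+K\,\frac{e^{11}\theta}{\eps}.
\]
The last term equals $ne^{11}\theta<n\Pi/8$. So Lemma~\ref{lem:lb} applies to $x_0$
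and the points of $S'$ with $s_S(x)\ge e^{11}\theta$, with $s_j=s_S(x_j)$ and
$W\ge n\Pi/8$.

\emph{(iv) The confidence term.} Let $\beta=\ln(1/\delta)/n\le1$. If $\theta>1/16$,
the term $\beta\ln(1/\theta)$ is $O(\theta)$, so assume $\theta\le1/16$. Take
$x_0,x_1$ with $\rho_L(x_0,x_1)\ge1/2$. Give them masses $1-\beta$ and $\beta$, and
set $h^*(x_0)=0$ and $h^*(x_1)=1/2$.

All labels are $0$ with probability
$(1-\beta/2)^n\ge2^{-\beta n}=\delta^{\ln2}$. Given this, $x_1$ is sampled with
probability at least $1-e^{-\beta n/2}=1-\sqrt\delta$. For $\delta\le1/40$, the
product of these two bounds exceeds $\delta$. When both events occur, every
$\theta$-ERM has $\hat h(x_1)=\theta$, and its excess risk is at least
\[
\beta\,\kl(\tfrac12,\theta)\ge\frac\beta2\ln\frac1{4\theta}
\ge\frac\beta4\ln\frac1\theta.\qedhere
\]
\end{proof}

\subsection{Arbitrary learners}

The next bound is Assouad's method with probabilities near zero, as in the lower
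bound of \cite{BFR20} for the cube.

\begin{theorem}\label{thm:minimax}
For every space $\X$ and every learner, proper or not, some realizable $\mu$ forces
expected excess risk at least $\eps/16$.
\end{theorem}

\begin{proof}
Let $X$ be uniform on an $\eps$-separated set $\{x_1,\dots,x_K\}$. Draw the values
$h^*(x_j)$ independently and uniformly from $\{0,\eta\}$, where $\eta=\eps/2$. Every
outcome is realizable. Changing one value changes the law of the sample by at most
$n\eta/K=1/2$ in total variation. For every prediction $q$,
\[
\kl(0,q)+\kl(\eta,q)\ge q+(\sqrt\eta-\sqrt q)^2\ge\eta/2 .
\]
So the expected divergence at each $x_j$ is at least
$\frac12\cdot\frac12\cdot\frac\eta2=\eps/16$.
\end{proof}

\subsection{Limits of uniform convergence}

\begin{theorem}\label{thm:unif-lb}
For each integer $d\ge1$, there are a space of doubling dimension $d$ and a
realizable $\mu$ such that, whenever $n\ge L^d$ and $0<\theta\le1/4$,
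\[
\E\sup_{h\in\HH_\theta}\big(R(h)-R_n(h)\big)\ge c_d\,\Phi_d(\xi).
\]
\end{theorem}

The proof is in Appendix~\ref{app:deferred}. In particular, uniform convergence can
fail as soon as $\theta=O(Ln^{-1/d})$.

\section{Upper bound}\label{sec:ub}

For $h\in\HH_\theta$, define the optimization error
\[
\gamma(h)=R_n(h)-\min_{\HH_\theta}R_n .
\]
It can be computed from the sample, and it vanishes for every $\theta$-ERM. Put
$\Lambda=\ln(e+\eps/\theta)$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every space
$\X$, every $\mu$, and all $\theta,\delta\in(0,1/2]$. With probability at least
$1-\delta$, all $h\in\HH_\theta$ satisfy
\begin{align}
R(h)-\min_{\HH_\theta}R&\le C\big(\Gamma(\theta,\delta)+\Lambda\gamma(h)\big),
\label{eq:excess}\\
R(h)-R_n(h)&\le C\big(\Gamma(\theta,\delta)+\Lambda\gamma(h)\big)
+2\sqrt{\frac{\ln(4/\delta)}{n}}.\label{eq:gap}
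\end{align}
\end{theorem}

\paragraph{Remark.}
By \eqref{eq:bias}, the excess risk exceeds the left side of \eqref{eq:excess} by
at most $2\theta$, so the bound matches Theorem~\ref{thm:lb}. An optimization error
$\gamma(h)\le\eps$ affects only the constant. Thus the theorem applies to the
approximate minimizer computed in \cite{AEKTW}, with any extension to a member of
$\HH_\theta$.

\medskip
For hypotheses that are far from minimizing $R_n$, we have a second bound.

\begin{theorem}\label{thm:unif}
Let $\ddim(\X)\le d$, $d\ge1$ and $0<\theta\le1/2$. With probability at least
$1-\delta$, all $h\in\HH_\theta$ satisfy
\[
R(h)-R_n(h)\le C_d\,\Phi_d(\xi)+\ln\frac1\theta\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{theorem}

Since $\Phi_d(\xi)\le C\xi^{d/(d+1)}=C\theta^{-d/(d+1)}\eps_d$, this implies
\eqref{eq:old} for each fixed $d$. By Theorem~\ref{thm:unif-lb}, its leading term is
optimal for integer $d$. The proof is in Appendix~\ref{app:deferred}.

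We turn to Theorem~\ref{thm:main}. Fix a minimizer $g$ of $R$ over $\HH_\theta$, and
put $a=4\eps$. For $h\in\HH_\theta$, define two smoothed likelihood ratios,
\[
u=\frac{p_g}{p_h+a},\qquad U=\frac{p_g+a}{p_h}.
\]
Then
\begin{equation}\label{eq:split}
R(h)-R(g)=\mu\ln(u\wedge400)+\mu\ln^+\frac u{400}
+\mu\ln\Big(1+\frac a{p_h}\Big).
\end{equation}
We compare each term with an empirical average, cell by cell, and then bound the
empirical averages using $\gamma(h)$. The first and third terms use cells of
diameter $a$. For the second term, such cells would cost $\eps\ln(1/\eps)$, so we
use larger cells adapted to $g$.

\subsection{Two partitions}

Take the Voronoi cells of a maximal $2\eps$-separated set, and split each by label.
By \eqref{eq:pack}, this gives a partition $\A$ of $\X\times\{0,1\}$ into at most
$2K$ cells such that
\begin{equation}\label{eq:osc}
|p_h(z)-p_h(z')|\le a\qquad\text{for all }h\in\HH_0,\ A\in\A,\ z,z'\in A .
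\end{equation}
The larger cells come from a covering of Whitney type, constructed in
Appendix~\ref{app:whitney}.

\begin{lemma}\label{lem:whitney}
For $f\in\HH_0$, the set $\{f>400a\}$ has a finite Borel partition such that
\begin{enumerate}
\item[(i)] $\rho_L(x,x')\le\sqrt{af(x)}$ whenever $x$ and $x'$ lie in the same
cell;
\item[(ii)] $\sum_B\sup_B\ln\frac{f}{400a}\le2n\Pi$, where $B$ ranges over the
cells.
\end{enumerate}
\end{lemma}

Apply the lemma to $f=p_g(\cdot,y)$ for $y=0,1$. This gives a partition $\B$ of
$\{p_g>400a\}$ in which the label is constant on each cell. The weights
\[
w_B=\ln\frac1\theta\ \wedge\ \sup_B\ln\frac{p_g}{400a}
\]
have sum at most $4n\Pi$. Neither partition depends on $h$ or on the sample. By
Lemma~\ref{lem:conc}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event}
\begin{aligned}
\Delta&:=\frac1n\sum_{A\in\A}D_A\le8\eps+\frac{4\ln(4/\delta)}n,\\
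\Delta'&:=\frac1n\sum_{B\in\B}w_BD_B\le16\Pi+\frac{4\ln(1/\theta)\ln(4/\delta)}n .
\end{aligned}
\end{equation}
The rest of the proof of \eqref{eq:excess} is deterministic.

\subsection{Likelihood ratios}

Let $\psi(t)=10\ln\frac{9+t}{10}$ and $\bar\psi(t)=\psi(t\wedge10)$. For $t\ge10$ we
have $t\psi'(t)=10t/(9+t)>4$. Hence
\begin{equation}\label{eq:psi}
\bar\psi(t)+4\ln^+(t/10)\le\psi(t)\qquad\text{for all }t>0.
\end{equation}
The next three lemmas bound the three terms of \eqref{eq:split}, for every
$h\in\HH_\theta$.

\begin{lemma}\label{lem:bulk}
$\mu\ln(u\wedge400)\le\mu_n\bar\psi(U)+C\Delta$.
\end{lemma}

\begin{proof}
We have $\bar\psi(t)>\ln t$ on $(0,400]\setminus\{1\}$. For $t\le10$ this is strict
concavity of the logarithm. For $10\le t\le400$ it holds because
$10\ln1.9>6>\ln400$. The ratio $(\bar\psi(t)-\ln t)/\bar\psi(t)^2$ tends to $9/20$
as $t\to1$, and to infinity as $t\to0$. By continuity, it is at least a universal
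$c_0>0$ on $(0,400]$. Also $|\bar\psi|\le7$.

Let $t>0$, $k\ge0$ and $v>0$. Write $\bar\psi=\bar\psi(t)=\bar\psi(t\wedge400)$ and
$D=D(k,v)$. By \eqref{eq:Dcons},
\begin{align*}
v\ln(t\wedge400)-k\bar\psi&\le(v-k)\bar\psi-c_0v\bar\psi^2\\
&\le2\sqrt{vD}\,|\bar\psi|-c_0v\bar\psi^2+7D\le(c_0^{-1}+7)D .
\end{align*}
Apply this on each $A\in\A$ with $t=\sup_Au$. By \eqref{eq:osc}, $t\le\inf_AU$.
Since $\bar\psi$ is nondecreasing, summing over $A$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tail}
$\mu\ln^+(u/400)\le4\mu_n\ln^+(U/10)+2\Delta'$.
\end{lemma}

\begin{proof}
We have $u\le p_g/a$ and $u\le1/\theta$. So $\ln^+(u/400)$ vanishes outside the
cells of $\B$, and $t_B:=\sup_B\ln^+(u/400)\le w_B$ for each $B\in\B$.

Let $z,z'\in B$ with $u(z)>400$, and put $\tau=u(z)^{-1/2}<1/20$. By the definition
of $u$, both $a$ and $p_h(z)$ are at most $\tau^2p_g(z)$. By
Lemma~\ref{lem:whitney}(i), the covariates of $z$ and $z'$ are at $\rho_L$-distance
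at most $\sqrt{a\,p_g(z)}\le\tau p_g(z)$. As $g$ and $h$ are Lipschitz,
\[
U(z')\ge\frac{p_g(z')}{p_h(z')}\ge\frac{1-\tau}{\tau^2+\tau}\ge\frac1{2\tau}
=10\sqrt{\frac{u(z)}{400}} .
\]
Thus $t_B\le2\inf_B\ln^+(U/10)$. By \eqref{eq:Dcons},
\[
v_Bt_B\le(2k_B+2D_B)\,t_B\le4k_B\inf_B\ln^+(U/10)+2w_BD_B .
\]
Sum over $B$ and divide by $n$.
\end{proof}

\begin{lemma}\label{lem:small}
$\mu\ln(1+a/p_h)\le4\Lambda\,\big(3\gamma(h)+6a+2\Delta\big)$.
\end{lemma}

\begin{proof}
The function $(h+a)/(1+2a)$ is a convex combination of $h$ and $1/2$, so it lies in
$\HH_\theta$. Its empirical risk is at least $R_n(h)-\gamma(h)$, which gives
\[
\mu_n\ln(1+a/p_h)\le\gamma(h)+2a .
\]
For $z,z'$ in the same cell of $\A$, \eqref{eq:osc} gives
\[
\frac a{p_h(z)+a}\le1\wedge\frac a{p_h(z')}\le\frac32\ln\Big(1+\frac a{p_h(z')}\Big).
\]
Using $v_A\le2k_A+2D_A$ and summing over cells, we get
\[
\mu\Big(\frac a{p_h+a}\Big)\le3\mu_n\ln\Big(1+\frac a{p_h}\Big)+2\Delta
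\le3\gamma(h)+6a+2\Delta .
\]
Finally, $\ln(1+s)\le\frac s{1+s}\big(1+\ln(1+s)\big)$ for all $s>0$. Take
$s=a/p_h\le a/\theta$, and note that $1+\ln(1+a/\theta)\le4\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Excess risk.}
The function $(9h+g+a)/(10+2a)$ is a convex combination of $h$, $g$ and $1/2$.
Comparing its empirical risk with that of $h$ gives
$\mu_n\ln\frac{9+U}{10+2a}\le\gamma(h)$, and so
\[
\mu_n\psi(U)\le10\gamma(h)+2a .
\]
Insert Lemmas~\ref{lem:bulk}, \ref{lem:tail} and~\ref{lem:small} into
\eqref{eq:split}, and use \eqref{eq:psi}:
\[
R(h)-R(g)\le10\gamma(h)+2a+C\Delta+2\Delta'
+4\Lambda\big(3\gamma(h)+6a+2\Delta\big).
\]
Since $\eps\le1$ and $\theta\le1/2$, we have $1\le\Lambda\le3\ln(1/\theta)$. So
\eqref{eq:excess} holds for all $h$ on the event \eqref{eq:event}.

\paragraph{Generalization gap.}
Write
\[
R(h)-R_n(h)=[R(h)-R(g)]+[R(g)-R_n(g)]+[R_n(g)-R_n(h)].
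\]
The first bracket has just been bounded. For the other two, \eqref{eq:foc} gives
$\mu(p_h/p_g)\le1$ for all $h\in\HH_\theta$. Taking $h\equiv1/2$ shows that
$\mu(1/p_g)\le2$.

The loss $\ell=-\ln p_g$ is nonnegative, and
$\mu\ell^2\le2\mu(e^\ell-1)\le2$. Hence $\mu e^{-t\ell}\le\exp(-t\mu\ell+t^2)$ for
$t\ge0$. By Chernoff's method, with probability at least $1-\delta/4$,
\[
R(g)-R_n(g)\le2\sqrt{\ln(4/\delta)/n}.
\]

The third bracket equals $\mu_n\ln\frac{p_h}{p_g+a}+\mu_n\ln(1+a/p_g)$. On each
$A\in\A$, use \eqref{eq:D} with $t=\sup_A\frac{p_h}{p_g+a}$. By \eqref{eq:osc},
$t\le\inf_A\frac{p_h+a}{p_g}$. Summing over cells gives, for all $h$,
\[
\mu_n\ln\frac{p_h}{p_g+a}\le\mu\Big(\frac{p_h+a}{p_g}\Big)-1+\Delta\le2a+\Delta .
\]
Next, $\E\prod_i(1+a/p_g(Z_i))\le(1+2a)^n$. By Markov's inequality, with
probability at least $1-\delta/4$,
\[
\mu_n\ln(1+a/p_g)\le2a+\ln(4/\delta)/n .
\]
On this event and \eqref{eq:event}, the third bracket is at most
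$C\,\Gamma(\theta,\delta)$. A union bound proves \eqref{eq:gap}. \qed

\subsection{Choice of Truncation}

\begin{corollary}\label{cor:exp}
For every space $\X$, every $0<\theta\le1/2$ and every measurable choice
$\hat h_\theta$ of a $\theta$-ERM,
\[
\sup_\mu\big(\E R(\hat h_\theta)-R^*\big)\asymp
\theta+\eps\ln\Big(e+\frac\eps\theta\Big)+\Pi .
\]
The same holds if the supremum is restricted to realizable $\mu$.
\end{corollary}

\begin{proof}
Instances (i)--(iii) in the proof of Theorem~\ref{thm:lb} succeed with probability
at least $1/39$, and the excess risk is nonnegative. This gives the lower bound.

For the upper bound, integrate the tail in \eqref{eq:excess} and use
\eqref{eq:bias}. This leaves an extra term $\ln(1/\theta)/n$. A pair of points at
$\rho_L$-distance at least $1/2$ shows that $\ln^+\frac1{4\eps}\le n\Pi$. Hence
$\ln(1/\theta)\le n\Pi+\ln4+\Lambda$. As $1/n\le\eps$, the extra term is absorbed.
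\end{proof}

So $\theta=\eps$ is an optimal choice up to constants, and it gives excess risk of
order $\eps+\Pi$. By Theorems~\ref{thm:algo} and~\ref{thm:minimax}, the minimax risk
is of order $\eps$. The two can differ. For $m\le n/4$ points at mutual distance
$1$, we have $\eps=m/n$ and $\Pi=\frac mn\ln\frac n{2m}$.

In doubling dimension $d$, take $\theta=\eps_d\wedge\frac12$. By
Lemma~\ref{lem:doubling}, the expected excess risk is $O(\eps_d)$, with a constant
independent of $d$. This is the square of the rate available from \eqref{eq:old}.

On the cube $[0,1]^d$ with $n\ge L^d$, the worst-case expected excess risk is of
order
\[
\theta+\eps_d\ln(e+\eps_d/\theta).
\]
For fixed $L$ and $d$, this has three consequences. ERM attains the minimax rate
exactly when $\theta$ is of order $n^{-1/(d+1)}$. The choice $\theta=1/n$, which
needs no knowledge of $d$, loses a factor of order $\ln n$. Finally, the worst-case
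excess risk tends to zero if and only if
\[
\theta\to0\qquad\text{and}\qquad\ln(1/\theta)=o\big(n^{1/(d+1)}\big).
\]
This closes the gap between the polynomial and exponential truncation levels left
in \cite{AEKTW}.

\appendix

\section{Deferred proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:doubling}}

Let $\bar\eps=((4L)^d/n)^{1/(d+1)}\le4\eps_d$. For $t\le1$, a $t$-separated set has
at most $(4L/t)^d$ points. So $n\eps=K\le(4L/\eps)^d$, that is, $\eps\le\bar\eps$.

Given $S$, order the values $s_S(x)$ as $s_1\ge s_2\ge\cdots$. The first $k$ points
are $s_k$-separated. For $k\le K\le n\bar\eps$, this gives
\[
s_k\le4Lk^{-1/d}=\bar\eps\,(n\bar\eps/k)^{1/d}\le n\bar\eps^2/k .
\]
Only indices $k\le K$ contribute to $\Pi$. Using $K!\ge(K/e)^K$,
\[
\Pi\le\frac1n\sum_{k=1}^K\ln\frac{n\bar\eps^2}{k\eps}
\le\eps\Big(1+2\ln\frac{\bar\eps}\eps\Big)\le2\bar\eps .
\]

On the cube, a grid provides $k$ points at mutual distance at least $k^{-1/d}$. Take
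$k=\lfloor n\eps_d\rfloor$, which is at least $n\eps_d/2$ because $n\eps_d\ge2$. As
$\eps_d\le1$, we have $1\wedge Lk^{-1/d}\ge\eps_d\ge k/n$. Hence $K\ge k$. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

For $M\ge1$, let $\mathcal F_M$ be the class of functions
$\X\times\{0,1\}\to[0,1]$ that are $M$-Lipschitz in $x$ with respect to $\rho$. Put
$\zeta=4Mn^{-1/d}$. We first show, by Dudley's chaining argument \cite{Dud}, that
\begin{equation}\label{eq:chain}
\E\sup_{f\in\mathcal F_M}(\mu-\mu_n)f\le C_d\,\Phi_d(1\wedge\zeta).
\end{equation}
This is trivial for $\zeta>1$. Otherwise let $J=\lfloor\log_2(1/\zeta)\rfloor$. For
$0\le j\le J$, let $N_j$ be a maximal set with pairwise $\rho$-distances at least
$2^{-j}/M$. Then $|N_j|\le n(2^j\zeta)^d$. Let $\pi_J(x)$ be a point of $N_J$
nearest to $x$, and let $\pi_{j-1}(x)$ be a point of $N_{j-1}$ nearest to
$\pi_j(x)$, with ties broken in a fixed order. Extend these maps to pairs $(x,y)$
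by keeping the label. Write
\[
f=f\circ\pi_0+\sum_{j=1}^J(f\circ\pi_j-f\circ\pi_{j-1})+(f-f\circ\pi_J).
\]
The last term is bounded by $2^{-J}$. The term of index $j\ge0$ is bounded by
$2^{1-j}$ and depends only on $\pi_j$, which takes at most $2|N_j|$ values. On $m$
points, the expected $\ell_1$ distance between a distribution and its empirical
version is at most $\sqrt{m/n}$. So the left side of \eqref{eq:chain} is at most
\[
2^{1-J}+\sum_{j=0}^J2^{1-j}\sqrt{2(2^j\zeta)^d}\le C_d\,\Phi_d(\zeta).
\]

Now we cut the loss into layers. Let $I=\lceil\log_2(1/\theta)\rceil$. For
$h\in\HH_\theta$,
\[
-\ln p_h=-\ln(2^I\theta)+\sum_{i=0}^{I-1}f_i,\qquad
f_i=\ln2\ \wedge\ \ln^+\frac{2^{i+1}\theta}{p_h}\ \in\ \mathcal F_{L/(2^i\theta)} .
\]
By \eqref{eq:chain},
\[
\E\sup_{\HH_\theta}(R-R_n)\le C_d\sum_{i\ge0}\Phi_d(1\wedge2^{2-i}\xi)
\le C_d'\,\Phi_d(\xi).
\]
The last step holds because at most $3+\max\{0,\log_2\xi\}$ terms have argument $1$,
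and the remaining arguments decrease geometrically. The loss lies in
$[0,\ln(1/\theta)]$, so McDiarmid's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unif-lb}}

Let $\X=\{1,\dots,2^d\}^{\mathbb N}$, with $\rho(x,x')=2^{-i}$ when the longest
common prefix of $x$ and $x'$ has length $i$. This space has diameter $1$ and
doubling dimension $d$. Let $X$ be uniform and $Y\equiv1$, so that
$R(h)-R_n(h)=(\mu_n-\mu)\ln h$. Let $E_j$ be the union of the cylinders of depth $j$
whose empirical mass exceeds their true mass. Put $\tau_j=(\mu_n-\mu)(E_j)$.

Choose $j$ with $2n^{1/d}\le2^j<4n^{1/d}$. There are at least $2n$ cylinders of
depth $j$, so $\tau_j\ge1/2$. As $L2^{-j}\le1/2$, the function
$h=\theta+L2^{-j}\one_{E_j}$ belongs to $\HH_\theta$. It satisfies
\[
R(h)-R_n(h)\ge\tfrac12\ln(1+\xi/4).
\]
This proves the theorem if $d>2$ or $\xi\ge1/4$.

Now let $d\le2$ and $\xi<1/4$. Put $M=L/\theta\ge4$ and
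\[
\mathcal J=\{j:M\le2^j\le n^{1/d}\},\qquad
f=\frac M4\sum_{j\in\mathcal J}2^{-j}\one_{E_j}.
\]
Then $0\le f\le1/2$. If $\rho(x,x')=2^{-i}$, only terms with $j>i$ can differ at $x$
and $x'$, so $f$ is $(M/4)$-Lipschitz. Thus $h=\theta e^f\in\HH_\theta$.

A binomial variable with parameters $n\ge2$ and $p\in[1/n,1-1/n]$ has mean absolute
deviation at least $\sqrt{np(1-p)/2}$ \cite{BK}. Hence
$\E\tau_j\ge\frac14\sqrt{2^{jd}/n}$ for $j\in\mathcal J$, and
\[
\E\big(R(h)-R_n(h)\big)\ge\frac M{16\sqrt n}\sum_{j\in\mathcal J}2^{j(d/2-1)}.
\]
For $d=1$, the smallest $j$ contributes at least $c\sqrt\xi$. For $d=2$, the right
side equals $\xi|\mathcal J|/16$, and $|\mathcal J|\ge\lfloor\log_2(1/\xi)\rfloor$.
\qed

\section{Construction of the adapted partition}\label{app:whitney}

We prove Lemma~\ref{lem:whitney}. Assume that $\Omega=\{f>400a\}$ is nonempty, and
put $r=\sqrt{af}$. On $\Omega$ we have $r>20a$, and therefore
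\[
|r(x)-r(x')|=\frac{a\,|f(x)-f(x')|}{r(x)+r(x')}\le\frac{\rho_L(x,x')}{40}.
\]
Let $S\subseteq\Omega$ be maximal subject to
\[
\rho_L(o,o')\ge\tfrac14\max\{r(o),r(o')\}\qquad\text{for distinct }o,o'\in S.
\]
Any such set is $2\eps$-separated, so $|S|\le K$. By maximality, each $x\in\Omega$
has a center $o\in S$ with
\[
\rho_L(x,o)<\tfrac14\max\{r(x),r(o)\}\le\frac{r(o)}4+\frac{\rho_L(x,o)}{160}.
\]
It follows that $\rho_L(x,o)<r(o)/3$. Order $S$, and assign $x$ to the first center
that satisfies this last inequality. This defines a finite Borel partition of
$\Omega$.

For $x$ in the cell of $o$, we have $|r(x)-r(o)|\le r(o)/120$. The cell has diameter
at most $2r(o)/3\le r(x)$, which proves (i).

If $|S|\ge2$, then $s_S(o)\ge r(o)/4$ for every center $o$. If $S=\{o\}$, the same
holds after we add to $S$ a point of $\X$ at $\rho_L$-distance at least $1/3$ from
$o$, because $r\le f/20\le1/20$ on $\Omega$. Since $a=4\eps$, every $x$ in the cell
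of $o$ satisfies
\[
\frac{f(x)}{400a}=\Big(\frac{r(x)}{20a}\Big)^2\le\Big(\frac{r(o)}{8\eps}\Big)^2
\le\Big(\frac{s_S(o)}{2\eps}\Big)^2 .
\]
Taking logarithms and summing over the centers proves (ii). \qed

\section{Concentration of cell counts}\label{app:conc}

We prove Lemma~\ref{lem:conc}. The splitting into two monotone parts is the one used
by Agrawal \cite{Agr} for the unweighted sum. We may assume $W>0$. Put
\[
D_A^+=D_A\one\{k_A\ge v_A\},\qquad D_A^-=D_A\one\{k_A\le v_A\}.
\]
Then $D_A=D_A^++D_A^-$. The first part is nondecreasing in $k_A$, and the second is
nonincreasing.

For all real $t$, $\E e^{tk_A}\le\exp(v_A(e^t-1))$. Chernoff's method gives
$\PP(k_A\ge x)\le e^{-D(x,v_A)}$ for $x\ge v_A$, and
$\PP(k_A\le x)\le e^{-D(x,v_A)}$ for $0\le x\le v_A$. Hence
$\PP(D_A^\pm>s)\le e^{-s}$ for all $s\ge0$, and
\[
\E e^{\lambda D_A^\pm}\le\frac1{1-\lambda}\le e^{2\lambda}
\qquad\text{for }0\le\lambda\le\tfrac12 .
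\]
Multinomial counts are negatively associated \cite{DR}. In particular,
$\E\prod_A\varphi_A(k_A)\le\prod_A\E\varphi_A(k_A)$ whenever the nonnegative
functions $\varphi_A$ are all nondecreasing or all nonincreasing. So, for either
sign,
\[
\E\exp\Big(\sum_A\frac{w_AD_A^\pm}{2W}\Big)\le\exp\Big(\sum_A\frac{w_A}W\Big).
\]
By the Cauchy--Schwarz inequality, $\E\exp\big(\sum_Aw_AD_A/(4W)\big)$ obeys the
same bound. Markov's inequality completes the proof. \qed

\end{document}
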